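\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Log-concave measures are equivariantly Gaussian]{Equivariant isomorphism of log-concave and Gaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every log-concave probability measure on $\R^\infty$ is the image of the Gaussian measure with the same mean and covariance under an almost everywhere invertible mapping which commutes with all affine homeomorphisms preserving the measure. The mapping is the limit of the finite-dimensional heat flow maps of Kim and Milman; in general it is not an optimal transportation. No uniform convexity, smoothness or amenability is assumed. The proof uses the recently established Kannan--Lov\'asz--Simonovits inequality. As a consequence, over any countably infinite group, an invariant log-concave random field with non-constant uncorrelated coordinates is isomorphic to a Bernoulli shift.
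\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a Borel probability measure on the space $\R^\infty$ of real sequences. Following Borell \cite{Borell}, we call $\mu$ log-concave if all its finite-dimensional marginals are log-concave. Such a measure has all moments, so there is a unique Gaussian measure $\gamma$ on $\R^\infty$ with the same mean and covariance.

A \emph{symmetry} of $\mu$ is an affine homeomorphism $g$ of $\R^\infty$ with $\mu\circ g^{-1}=\mu$. Examples are the permutations of coordinates for an exchangeable measure and the shifts for a stationary random field on a countable group. Every symmetry of $\mu$ preserves $\gamma$. A mapping $T$ pushing $\gamma$ onto $\mu$ is \emph{equivariant} if, for every symmetry $g$ of $\mu$,
$$
T\circ g=g\circ T\qquad\gamma\text{-a.e.}
$$

We write $|\cdot|$ for the norm of a vector and for the Hilbert--Schmidt norm of a matrix or tensor, and $\|\cdot\|$ for $L^2$-norms. The letter $C$ stands for universal constants. The projections of $\mu$ and $\gamma$ onto the first $n$ coordinates are $\mu_n$ and $\gamma_n$.

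This paper deals with two problems.

\begin{problem}\label{p1} {\bf Equivariant transportation.}
Given a log-concave measure $\mu$, find an equivariant mapping pushing $\gamma$ onto $\mu$. Can it be chosen invertible?
\end{problem}

\begin{problem}\label{p2} {\bf Finite-dimensional approximation.}
Find transportations of $\gamma_n$ onto $\mu_n$ which converge to such a mapping.
\end{problem}

Both come from the work of Kolesnikov and Zaev \cite{KZ1,KZ2}. In $\R^n$ the first is solved by the optimal transportation, taken in isotropic coordinates. In $\R^\infty$ the two measures are usually mutually singular and at infinite Kantorovich distance, so the theory of \cite{FU} does not apply (see \cite{Kol} for early results in this situation). In \cite{KZ2} an exchangeable uniformly log-concave measure is obtained as an exchangeable image of the standard Gaussian measure, by a limit of finite-dimensional optimal maps. It is then deduced that the measure is a product. This shows what is at stake: an equivariant mapping transfers ergodic properties from a Gaussian measure to $\mu$. The argument of \cite{KZ2} needs a uniform Lipschitz bound, which comes from Caffarelli's theorem, and an averaging over the finite symmetric groups. Neither is available in general.

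We replace optimal maps by the heat flow maps of Kim and Milman \cite{KM}. Their Lipschitz properties in $\R^n$ are studied in \cite{KP,MS}. Flows in Wiener space are constructed in \cite{AF}, but for vector fields with values in the Cameron--Martin space, which ours in general are not. The stochastic counterpart of the heat flow was used in \cite{NSZ} to represent an Ising measure on a tree as a factor of i.i.d. variables. Passing from a factor to an isomorphism is a separate matter: over amenable groups Ornstein theory is available \cite{OW}, but over general groups a factor of a Bernoulli shift need not be Bernoulli \cite{Popa}.

Our main result, Theorem \ref{main}, solves both problems for every log-concave measure. The heat flow maps and their inverses converge, and the limits are mutually inverse and equivariant. Thus, up to measure-theoretic isomorphism, a log-concave measure together with all its symmetries is determined by its first two moments. We do not know of an earlier result of this generality even for uniformly log-concave measures. The one deep external ingredient is the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved by Bizeul, Klartag and Lehec \cite{BKL} building on work of Song and Zhang.

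In Section 2 we describe the flow and state the theorem. In Section 3 we show that the finite-dimensional flows converge on bounded time intervals. What remains is to prove that no information is lost at either end of the time axis, and the two ends need different arguments. Section 4 treats the Gaussian end by cutting the measure into convex pieces of bounded covariance. Section 5 treats the other end by a zero-one law and an energy estimate. In Section 6 we finish the proof and derive consequences for ergodicity, mixing and the Bernoulli property.

\section{The heat flow over the space of linear functionals}

We use the KLS inequality in the following form, also for vector-valued functions.

\begin{theorem}\label{KLS} {\bf \cite[Theorem 1.1]{BKL}.}
There is a universal constant $\kappa\ge1$ such that every log-concave probability measure $\nu$ on $\R^d$ with covariance at most $\lambda I$ satisfies
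$$
\Var_\nu f\le\kappa^2\lambda\int|\nabla f|^2d\nu
$$
for all locally Lipschitz $f\in L^2(\nu)$.
\end{theorem}

After a translation we may assume that $\mu$ is centered; then all its symmetries are linear. Let $H$ be the closed linear span of the coordinate functions in $L^2(\mu)$, and let $h_i\in H$ be the $i$-th coordinate function.

A \emph{field} is a bounded linear map $\xi$ from $H$ to the square integrable random variables on some probability space. We identify it with the sequence of its values on an orthonormal basis, so that it has a law and can be substituted into measurable functions. For a finite-dimensional subspace $E\subset H$ let $\xi_E$ be the random vector in $E$ with $\langle\xi_E,h\rangle=\xi(h)$, $h\in E$. Functions on $E$ are regarded as functions of a field through $\xi\mapsto\xi_E$.

The inclusion $H\subset L^2(\mu)$ is a field $X$, and every $X_E$ is isotropic and log-concave. Sending $h_i$ to the $i$-th coordinate function on $(\R^\infty,\gamma)$ defines a field $Z$, and every $Z_E$ is standard Gaussian. Take $X$ and $Z$ independent and set
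$$
Y_t=e^tX+Z,\qquad \nu_t=\text{the law of }Y_t,\qquad t\in\R .
$$

Fix $E$ and let $e^{-U_t}$ be the density of $Y_{t,E}$. Put
$$
a_t(v)=\E[e^tX_E\mid Y_{t,E}=v],\quad B_t(v)=\Cov(e^tX_E\mid Y_{t,E}=v),\quad A_t=I-B_t.
$$
We add a superscript $E$ when needed. Differentiation gives
\begin{equation}\label{tweedie}
\nabla U_t=v-a_t=\E[Z_E\mid Y_{t,E}=v],\qquad Da_t=B_t,\qquad D^2U_t=A_t .
\end{equation}
By Pr\'ekopa's theorem $U_t$ is convex, so $0\le B_t\le I$. The derivatives of $B_t$ in $v$ are cumulants of a log-concave law with covariance at most $I$. Hence each of them is bounded, by a constant depending on its order and on $\dim E$.

Let $\Phi^E_{s,t}$ be the flow of $\dot v=a_t(v)$ from time $s$ to time $t$. Since $a_t(Y_{t,E})$ is the conditional expectation of $\frac{d}{dt}Y_{t,E}$, the continuity equation holds and $\Phi^E_{s,t}$ pushes the law of $Y_{s,E}$ onto that of $Y_{t,E}$. We run all these flows on one probability space $(\Omega,\PP)$, generated by a field $v_0$ with law $\nu_0$:
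$$
v^E_t=\Phi^E_{0,t}(v_{0,E}).
$$
Let $p(r,v)$ be smooth with derivatives of polynomial growth. Then $\frac{d}{dr}p(r,v^E_r)$ has the same law as $\E[\frac{d}{dr}p(r,Y_{r,E})\mid Y_{r,E}]$. Therefore
\begin{equation}\label{length}
\|p(t,v^E_t)-p(s,v^E_s)\|\le\int_s^t\Bigl\|\frac{d}{dr}p(r,Y_{r,E})\Bigr\|\,dr,\qquad s<t .
\end{equation}
The choices $p=\langle v,h\rangle$ and $p=e^{-r}\langle v,h\rangle$ show that the $L^2$-limits $z^E=\lim_{t\to-\infty}v^E_t$ and $x^E=\lim_{t\to+\infty}e^{-t}v^E_t$ exist, and
\begin{equation}\label{ends}
\|\langle v^E_t-z^E,h\rangle\|\le e^t|h|,\qquad \|\langle e^{-t}v^E_t-x^E,h\rangle\|\le e^{-t}|h| .
\end{equation}
The vectors $z^E$ and $x^E$ are distributed as $Z_E$ and $X_E$. We shall see that $x^E=T^E(z^E)$ for an a.e. invertible mapping $T^E$. It is the heat flow map of \cite{KM}, since $Y_{t,E}/\sqrt{1+e^{2t}}$ is a time change of the Ornstein--Uhlenbeck evolution of $X_E$. For $E=\operatorname{span}(h_1,\dots,h_n)$, written in the original coordinates, it is a mapping $T_n$ pushing $\gamma_n$ onto $\mu_n$.

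\begin{theorem}\label{main}
Let $\mu$ be a log-concave probability measure on $\R^\infty$ and $\gamma$ the Gaussian measure with the same mean and covariance. There are Borel mappings $T,S\colon\R^\infty\to\R^\infty$ with the following properties.
\begin{itemize}
\item[1)] $\gamma\circ T^{-1}=\mu$, $S\circ T=\mathrm{id}$ $\gamma$-a.e., and $T\circ S=\mathrm{id}$ $\mu$-a.e.
\item[2)] $T\circ g=g\circ T$ $\gamma$-a.e. for every symmetry $g$ of $\mu$.
\item[3)] Each coordinate of $T_n$ converges in $L^2(\gamma)$ to that of $T$, and each coordinate of $T_n^{-1}$ converges in $L^2(\mu)$ to that of $S$.
\end{itemize}
\end{theorem}

The proof is completed in Section 6. Both ends of the flow will require a bound on the symmetric tensor $\nabla B_t=-D^3U_t$. For a vector $h$ and a matrix $M$ write
$$
\Theta[h,M]=\sum_{i,j,k}\partial_kB_{ij}\,h_iM_{jk}.
$$
Dimension-free bounds for third moments of isotropic log-concave measures are known (see \cite{Letwin} and \cite[(11)]{BKL}). We need a version with a factor that vanishes when $B$ is a projection. It follows from the usual $L^2$-method.

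\begin{lemma}\label{third}
For all $E,t,v,h,M$ one has
$$
|\Theta[h,M]|\le2\kappa\,\langle ABh,h\rangle^{1/2}\,|B^{1/2}MB^{1/2}| .
$$
\end{lemma}

\begin{proof}
Let $\xi$ have the centered conditional law of $e^tX_E$ given $Y_{t,E}=v$. Its covariance is $B>0$, its density is $e^{-|\xi|^2/2}$ times a log-concave function, and $\Theta[h,M]=\E\langle\xi,h\rangle\langle M\xi,\xi\rangle$. Both sides of the inequality depend only on the first three moments of $\xi$. Convolving the law of $X_E$ with a small Gaussian, we may therefore assume that the law of $\xi$ is regular in the sense of \cite[Section 2]{BKL}, where the integrations by parts below are justified.

The vector $\zeta=B^{-1/2}\xi$ is isotropic and has a density $e^{-W}$ with $D^2W\ge B$. Put $\ell=\langle\zeta,B^{1/2}h\rangle$ and solve $-\Delta\varphi+\langle\nabla W,\nabla\varphi\rangle=\ell$. Then $\E\nabla\varphi=\E[\ell\zeta]=B^{1/2}h$. Bochner's formula and Jensen's inequality give
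$$
\langle Bh,h\rangle=\E\ell^2=\E|D^2\varphi|^2+\E\langle D^2W\nabla\varphi,\nabla\varphi\rangle\ge\E|D^2\varphi|^2+\langle B^2h,h\rangle .
$$
So $\|D^2\varphi\|^2\le\langle ABh,h\rangle$. The function $q=\langle B^{1/2}MB^{1/2}\zeta,\zeta\rangle$ satisfies $\E\nabla q=0$ and $\|\nabla q\|\le2|B^{1/2}MB^{1/2}|$. By Theorem \ref{KLS},
$$
|\E\,\ell q|=|\E\langle\nabla\varphi-\E\nabla\varphi,\nabla q\rangle|\le\kappa\|D^2\varphi\|\,\|\nabla q\| .\qedhere
$$
\end{proof}

\section{Convergence of the finite-dimensional flows}

An \emph{exhaustion} is an increasing sequence of finite-dimensional subspaces $E_n\subset H$ with dense union. We write $P_n$ for the orthogonal projection onto $E_n$ and use the superscript $n$ in place of $E_n$. The matrix $B^n_t$ is extended by zero to $E_n^\perp$. Let $\eta_t(h)=\E[Z(h)\mid Y_t]$ and
$$
Q^n_t=\Cov(\eta_{t,E_n}\mid Y_{t,E_n}).
$$

\begin{lemma}\label{approx}
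There is an operator $0\le B_t\le I$ on $H$, depending measurably on $Y_t$, with $\langle B_th,k\rangle=\Cov(Z(h),Z(k)\mid Y_t)$. For every exhaustion:
\begin{itemize}
\item[1)] $B^n_th\to B_th$ in $L^2(\nu_t;H)$ for all $h\in H$;
\item[2)] $0\le Q^n_t\le I$, and $\E\langle Q^n_th,h\rangle\to0$ for all $h\in\bigcup E_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $B^n_t=\Cov(Z_{E_n}\mid Y_{t,E_n})$. By martingale convergence $\langle B^n_th,k\rangle$ tends to $\Cov(Z(h),Z(k)\mid Y_t)$ in $L^1$ for $h,k\in\bigcup E_n$. Since $0\le B_t^n\le I$, the limits define $B_t$. The law of total covariance reads
$$
B^n_t=\E[P_nB_tP_n\mid Y_{t,E_n}]+Q^n_t,
$$
so $0\le Q^n_t\le I$. For $h\in\bigcup E_n$ and large $n$,
$$
\E|Q_t^nh|^2\le\E\langle Q^n_th,h\rangle=\|\eta_t(h)-\E[\eta_t(h)\mid Y_{t,E_n}]\|^2\to0 .
$$
Also $\E[P_nB_th\mid Y_{t,E_n}]\to B_th$ in $L^2(\nu_t;H)$. This gives 1) on a dense set of $h$, hence for all $h$.
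\end{proof}

From now on $B_t$ and $A_t=I-B_t$ denote these operators, except in computations which take place in a fixed $E$.

\begin{proposition}\label{flow}
For every $t$ there is a field $v_t$ on $\Omega$, with law $\nu_t$, such that for every exhaustion the following holds.
\begin{itemize}
\item[1)] $\langle v^n_t,h\rangle\to v_t(h)$ in $L^2(\PP)$ for all $h\in H$.
\item[2)] If $\phi_n$ are real or $H$-valued functions on $E_n$ and $\phi_n\to\phi$ in $L^2(\nu_t)$, then $\phi_n(v^n_t)\to\phi(v_t)$ in $L^2(\PP)$.
\item[3)] If $h\in E_1$ and $f^n_t=\langle\Phi^n_{t,0},h\rangle$, then $f^n_t(v_{t,E_n})\to v_0(h)$ in $L^2(\PP)$.
\end{itemize}
In particular, $v_t$ generates the $\sigma$-algebra of $\Omega$ up to null sets.
\end{proposition}

\begin{proof}
Fix times $s,\tau$ and a unit vector $h\in E_1$. For $E\ni h$ put $f^E_r=\langle\Phi^E_{r,\tau},h\rangle$. We claim that
\begin{equation}\label{cauchy}
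\sup_{F\supset E_n}\|f^F_s-f^n_s\|_{L^2(\nu_s)}\to0,\qquad n\to\infty,
\end{equation}
the supremum being over finite-dimensional $F$.

First we show that the gradients do not escape to infinity in $H$. The function $f^n_r$ is constant along the flow. Hence $u^n_r=\nabla f^n_r(v^n_r)$ solves
\begin{equation}\label{adjoint}
\dot u^n_r=-B^n_r(v^n_r)u^n_r,\qquad u^n_\tau=h .
\end{equation}
So $|u^n_r|\le K:=e^{|s-\tau|}$ for $r$ between $s$ and $\tau$. For any $m,k\ge1$,
$$
\|(I-P_m)u^n_r\|\le\Bigl|\int_\tau^r\Bigl(K\|(I-P_m)B^n_\rho P_k\|_{L^2(\nu_\rho)}+\|(I-P_k)u^n_\rho\|\Bigr)d\rho\Bigr| .
$$
Let $n\to\infty$, then $m\to\infty$, then $k\to\infty$. The first term in the integral disappears by Lemma \ref{approx} and dominated convergence. Thus the bounded function
$$
\omega(r)=\lim_m\limsup_n\|(I-P_m)u^n_r\|
$$
satisfies $\omega(r)\le|\int_\tau^r\omega|$, and so $\omega=0$.

Now follow $f^n_r$ along the flow in $F\supset E_n$:
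$$
\frac{d}{dr}f^n_r(P_nv^F_r)=\langle\nabla f^n_r,\,P_na^F_r-a^n_r\rangle(v^F_r).
$$
By \eqref{tweedie}, the function on the right is the conditional expectation, given $Y_{r,F}$, of
$$
\bigl\langle\nabla f^n_r,\ \E[\eta_{r,E_n}\mid Y_{r,E_n}]-\eta_{r,E_n}\bigr\rangle .
$$
Its norm is therefore at most
$$
\Bigl(\int\langle Q^n_r\nabla f^n_r,\nabla f^n_r\rangle d\nu_r\Bigr)^{1/2}\le\|(I-P_m)u^n_r\|+K(\E\Tr P_mQ^n_rP_m)^{1/2}.
$$
The left side does not depend on $F$, is at most $K$, and tends to zero because $\omega=0$. Since $f^n_\tau(P_nv^F_\tau)=f^F_s(v^F_s)$, integration in $r$ proves \eqref{cauchy}.

Take $s=0$ and $\tau=t$. By \eqref{cauchy} the variables $\langle v^n_t,h\rangle$ converge for $h\in\bigcup E_n$. They converge for all $h$, since their norms are at most $(1+e^{2t})^{1/2}|h|$. The limit is a field with law $\nu_t$. Two exhaustions $E_n$, $E_n'$ give the same limit, as \eqref{cauchy} with $F=E_n+E_n'$ shows. This proves 1).

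For 2), approximate $\phi$ by a bounded continuous function $\psi$ on some $E_m$. Then $\psi(P_mv^n_t)\to\psi(v_{t,E_m})$, while $\|\phi_n(v^n_t)-\psi(P_mv^n_t)\|=\|\phi_n-\psi\|_{L^2(\nu_t)}$ for $n\ge m$.

For 3), take $s=t$ and $\tau=0$. Then $f^n_t\to f_t$ in $L^2(\nu_t)$ for some $f_t$. Since $f^n_t(v^n_t)=v_0(h)$, part 2) gives $f_t(v_t)=v_0(h)$.
\end{proof}

By \eqref{ends} there are fields $z$ and $x$ on $\Omega$, distributed as $Z$ and $X$, such that
\begin{equation}\label{zx}
\begin{gathered}
z(h)=\lim_{t\to-\infty}v_t(h)=\lim_n\langle z^n,h\rangle,\\
x(h)=\lim_{t\to+\infty}e^{-t}v_t(h)=\lim_n\langle x^n,h\rangle
\end{gathered}
\end{equation}
in $L^2$, for every exhaustion. Inequality \eqref{length} remains true with $v_{t,E}$ in place of $v^E_t$: apply it in $E_n\supset E$ and use Fatou's lemma.

Let $L^2(z)$ and $L^2(x)$ be the subspaces of $L^2(\PP)$ of functions measurable with respect to $z$ and $x$. Our aim is to prove that both equal $L^2(\PP)$. The next lemma reduces this to the decay of gradients. The polynomials in its proof are of Appell type, and their use with the Poincar\'e inequality is close to the tilt expansions of Song and Zhang described in \cite{BKL}.

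\begin{lemma}\label{distance}
Let $f$ be a smooth Lipschitz function on $E$ and $\beta=\|\nabla f\|_{L^2(\nu_t)}$. Then
$$
\dist(f(v_{t,E}),L^2(x))\le\frac\pi2\,\beta,\qquad \dist(f(v_{t,E}),L^2(z))\le7\kappa e^t\beta .
$$
\end{lemma}

\begin{proof}
We omit the subscript $E$ and put $\epsilon=e^t$. Expand $f(\epsilon X+Z)=\sum_kF_k$, where $F_k$ is the Hermite component of degree $k$ in $Z$. Then $\sum k\|F_k\|^2=\beta^2$. For $r\ge t$ set $\sigma=e^{t-r}$ and
$$
p(r,v)=\E f(\sigma v+\sqrt{1-\sigma^2}\,Z).
$$
Mehler's formula gives $p(r,Y_r)=\sum\sigma^kF_k$. Since $k\sigma^{2k-2}\le(1-\sigma^2)^{-1}$, this curve has length at most $\beta\int_0^1(1-\sigma^2)^{-1/2}d\sigma=\pi\beta/2$ in $L^2$. As $r\to\infty$, $p(r,v_r)$ tends to a function of $x$. So \eqref{length} gives the first bound.

For the second, let $q(v)=\E f(\epsilon X+v)$. Then $\|\nabla q(Z)\|\le\beta$, and Theorem \ref{KLS}, applied to $X$, gives $\|f(Y_t)-q(Z)\|\le\kappa\epsilon\beta$. Let $\bar q$ be the sum of the Hermite components of $q$ of degree at most $K=(2\kappa\epsilon)^{-2}$. Then
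$$
\|q(Z)-\bar q(Z)\|\le2\kappa\epsilon\beta,\qquad \|\nabla^j\bar q(Z)\|\le K^{(j-1)/2}\beta,\quad j\ge1 .
$$
The operator $p\mapsto\E p(\rho X+\cdot)$ is unipotent on polynomials of degree at most $K$, and it depends polynomially on $\rho$. Hence there is a polynomial $p(\rho,v)$ with $\E p(\rho,\rho X+v)=\bar q(v)$. Write
$$
p(\rho,\rho y+v)=\sum_{j\ge0}\rho^jR_j(y,v),\qquad R_0=\bar q(v).
$$
Differentiating $i$ times in $y$ and averaging over $y=X$, we find that $\E\nabla^i_yR_j(X,v)$ equals $\nabla^j\bar q(v)$ if $i=j$ and vanishes otherwise. Iteration of Theorem \ref{KLS} gives $\E R(X)^2\le\sum_{i\ge0}\kappa^{2i}|\E\nabla^iR(X)|^2$ for every polynomial $R$. Thus $\|R_j(X,Z)\|\le\kappa^j\|\nabla^j\bar q(Z)\|$.

It follows that the curve $p(\rho,\rho X+Z)$, $0\le\rho\le\epsilon$, which starts at $\bar q(Z)$, has length at most
$$
\sum_{j\ge1}(\kappa\epsilon)^jK^{(j-1)/2}\beta=2\kappa\epsilon\beta .
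$$
So $\|f(Y_t)-p(\epsilon,Y_t)\|\le5\kappa\epsilon\beta$, and the same holds with $v_t$ in place of $Y_t$. Finally, \eqref{length} gives $\|p(\epsilon,v_t)-\bar q(z)\|\le2\kappa\epsilon\beta$.
\end{proof}

Until the end of Section 5 we fix a unit vector $h\in H$ and an exhaustion with $h\in E_1$. Put $f^n_t=\langle\Phi^n_{t,0},h\rangle$ and $u^n_t=\nabla f^n_t(v^n_t)$. Let $\mathbf B_t$ be the operator of multiplication by $B_t(v_t)$ on $L^2(\PP;H)$, and let $\mathbf A_t=I-\mathbf B_t$.

By Lemma \ref{approx} and Proposition \ref{flow}, multiplication by $B^n_t(v^n_t)$ converges strongly to $\mathbf B_t$. By \eqref{adjoint} and Gronwall's lemma, $u^n_t\to u_t$ in $L^2(\PP;H)$, where
\begin{equation}\label{limitode}
\dot u_t=-\mathbf B_tu_t,\qquad u_0=h .
\end{equation}
Applying Lemma \ref{distance} to $f^n_t$ and letting $n\to\infty$, we obtain for every $t$
\begin{equation}\label{reduction}
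\dist(v_0(h),L^2(z))\le7\kappa\,e^t\|u_t\|,\qquad \dist(v_0(h),L^2(x))\le\frac\pi2\|u_t\| .
\end{equation}

\section{The Gaussian end and convex partitions}

Here we prove that $e^t\|u_t\|\to0$ as $t\to-\infty$. For every constant vector $k$ one has $\|\mathbf B_tk\|\le e^t|k|$. The difficulty is that $u_t$ is random and might keep turning towards the rare directions in which $B_t$ is not small. We show that its direction is nearly constant on the cells of a partition whose complexity does not depend on $n$ or $t$.

The partition comes from the following lemma, which is in the spirit of Eldan's low-entropy decompositions \cite{Eldan2}. For a positive definite $d\times d$ matrix put
$$
\Psi(\Sigma)=\Tr\Sigma-d-\log\det\Sigma\ge0 .
$$

\begin{lemma}\label{partition}
There is a universal constant $L$ with the following property. Let $\nu$ be a log-concave probability measure on $\R^d$ with covariance $\Sigma>0$. Up to a null set, $\R^d$ can be partitioned into countably many convex cells so that
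\begin{itemize}
\item[1)] the normalized restriction of $\nu$ to each cell has covariance at most $LI$;
\item[2)] for every $j\ge1$, the cells of measure less than $2^{-j}$ have total measure at most $\Psi(\Sigma)/j$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\Sigma e=\lambda e$ with $|e|=1$ and $\lambda>L$. Cut the space by a hyperplane orthogonal to $e$ into halves of equal measure. Let $\Sigma_\pm$ be the covariances of the normalized halves. We claim that, for a suitable $L$,
\begin{equation}\label{drop}
\tfrac12\Psi(\Sigma_+)+\tfrac12\Psi(\Sigma_-)\le\Psi(\Sigma)-1 .
\end{equation}

Let $\zeta$ be the isotropic vector obtained from $\nu$ by centering and applying $\Sigma^{-1/2}$, and let $\sigma=\pm1$ indicate the half. On the two halves $\zeta$ has means $\pm a$ and covariances
$$
\Gamma_\pm=I\pm G-a\otimes a,\qquad a=\E\sigma\zeta,\quad G=\E\,\sigma\,\zeta\otimes\zeta .
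$$
Here $|a|\le1$, and Theorem \ref{KLS} applied to quadratic forms gives $|G|\le2\kappa$.

A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV}. This has two consequences. First, $\langle a,e\rangle$ is the mean absolute deviation of $\langle\zeta,e\rangle$ from its median, so it is at least $1/4$. Second, on either half all one-dimensional marginals of $\zeta$ have densities at most $2$, so $\Gamma_\pm\ge I/48$.

Since $-\log y\le1-y+(y-1)^2/y$, the average of $-\log\det\Gamma_\pm$ is at most $C_1=1+48(2\kappa+1)^2$. Since $\Sigma_\pm=\Sigma^{1/2}\Gamma_\pm\Sigma^{1/2}$, the average of $\Tr\Sigma_\pm$ is
$$
\Tr\Sigma-\langle\Sigma a,a\rangle\le\Tr\Sigma-\lambda/16 .
$$
So \eqref{drop} holds with $L=16(C_1+1)$.

Now keep cutting every cell which violates 1). The restriction of $\nu$ to a cell is log-concave, so \eqref{drop} applies at every step. As $\Psi\ge0$, the expected number of cuts applied to the cell of a $\nu$-random point is at most $\Psi(\Sigma)$. A cell produced by $i$ cuts has measure $2^{-i}$, and 2) follows from Markov's inequality.
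\end{proof}

Next we estimate the derivative of the linearized flow. A similar linearization of stochastic localization is used in \cite{KL}. Fix $E$ and $s$. For $v\in E$ and $t\le s$ define $J_t=J_t(v)$ by
$$
\dot J_t=A_t(\Phi_{s,t}(v))J_t,\qquad J_s=I .
$$
Since $A\ge0$, the matrices $J_tJ_r^{-1}$ are contractions for $t\le r\le s$.

\begin{lemma}\label{lipschitz}
For every $k\in E$ and $t\le s$ one has $|D_v(J_tk)|^2\le\kappa^2(|k|^2-|J_tk|^2)$.
\end{lemma}

\begin{proof}
Let $R_r=D\Phi_{s,r}(v)$, so that $\dot R_r=B_rR_r$ and $R_s=I$. All coefficients are evaluated along the trajectory. Variation of constants gives, for $e\in E$,
$$
\partial_eJ_t=\int_t^sJ_tJ_r^{-1}\,(\partial_{R_re}B_r)\,J_r\,dr .
$$
Hence, for any matrix $M$, Lemma \ref{third} yields
\begin{align*}
\bigl|\Tr\bigl(M^*D_v(J_tk)\bigr)\bigr|&=\Bigl|\int_t^s\Theta[J_rk,\,R_rM^*J_tJ_r^{-1}]\,dr\Bigr|\\
&\le2\kappa\int_t^s\langle A_rJ_rk,J_rk\rangle^{1/2}\,|B_r^{1/2}R_rM^*|\,dr .
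\end{align*}
The equations for $J$ and $R$ give
\begin{gather*}
2\int_t^s\langle A_rJ_rk,J_rk\rangle dr=|k|^2-|J_tk|^2,\\
2\int_t^s|B_r^{1/2}R_rM^*|^2dr=|M|^2-|R_tM^*|^2\le|M|^2 .
\end{gather*}
It remains to apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{gaussend}
$e^t\|u_t\|\to0$ as $t\to-\infty$.
\end{proposition}

\begin{proof}
Put $w_t=e^tu_t$ and $w^n_t=e^tu^n_t$. Then $\dot w_t=\mathbf A_tw_t$, so $\|w_t\|$ decreases to a limit $\alpha$ as $t\to-\infty$, and
\begin{equation}\label{lossA}
\int_{-\infty}^0\|\mathbf A_t^{1/2}w_t\|^2dt\le\frac12 .
\end{equation}
Also $|w^n_t|\le1$ pointwise for $t\le0$. Fix $\epsilon\in(0,1)$ and choose $s\le0$ with $\|w_s\|^2\le\alpha^2+\epsilon$.

\emph{The partition.} Since $v_s$ generates the $\sigma$-algebra, there are $m$ and a Lipschitz map $\phi\colon E_m\to H$ such that
$$
\|w^n_s-\phi(P_mv^n_s)\|\le\epsilon/2\qquad\text{for all large }n .
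$$
Choose $\delta\in(0,1)$ with $2L\delta\operatorname{Lip}(\phi)^2\dim E_m\le\epsilon^2/4$. The covariance of $v^n_s$ is $(1+e^{2s})I\le2I$. Apply Lemma \ref{partition} to the law of
$$
(1+e^{2s})^{-1/2}(I-P_m+\delta^{-1/2}P_m)\,v^n_s .
$$
For this law $\Psi\le\Psi_0:=\dim E_m/\delta$, which does not depend on $n$. We get a convex partition of $E_n$ such that on each cell $v^n_s$ has conditional covariance at most $2L(I-P_m+\delta P_m)$.

Let $k$ be the conditional expectation of $w^n_s$ given the cell of $v^n_s$. Then $|k|\le1$. By the choice of $\delta$, the vector $\phi(P_mv^n_s)$ is within $\epsilon/2$ in $L^2$ of a function of the cell. Hence $\|w^n_s-k\|\le\epsilon$.

\emph{Propagation.} Let $t<s$ and $J=J_t(v^n_s)$, so that $w^n_t=Jw^n_s$. Then $\|w^n_t-Jk\|\le\epsilon$. For $n$ large enough, depending on $t$,
$$
\E(|k|^2-|Jk|^2)\le\|w^n_s\|^2-\|w^n_t\|^2+2\epsilon\le4\epsilon .
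$$
Let $b$ be the conditional expectation of $Jk$ given the cell; again $|b|\le1$. On each cell $k$ is constant and the conditional law of $v_s^n$ is log-concave. So Theorem \ref{KLS} and Lemma \ref{lipschitz} give $\|Jk-b\|^2\le8L\kappa^4\epsilon$. Therefore
$$
\|w^n_t-b\|\le C\sqrt\epsilon .
$$

\emph{Conclusion.} We have $\E B^n_t(v^n_t)\le e^{2t}I$, and there are at most $2^j$ cells of measure at least $2^{-j}$. Each of them contributes at most $e^{2t}$ to the next expectation, so
$$
\E\langle B^n_t(v^n_t)b,b\rangle\le2^je^{2t}+\Psi_0/j .
$$
Letting $n\to\infty$ we get
$$
\|\mathbf B_t^{1/2}w_t\|\le C\sqrt\epsilon+(2^je^{2t}+\Psi_0/j)^{1/2}.
$$
Now let $t\to-\infty$, then $j\to\infty$, then $\epsilon\to0$. It follows that $\|\mathbf B^{1/2}_tw_t\|\to0$. Since $\|w_t\|^2=\|\mathbf A_t^{1/2}w_t\|^2+\|\mathbf B_t^{1/2}w_t\|^2$, inequality \eqref{lossA} forces $\alpha=0$.
\end{proof}

\section{The log-concave end and a zero-one law}

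Here we prove that $\|u_t\|\to0$ as $t\to+\infty$. The first step says that $\mu$ has no normal directions: if the noise added to $X$ is small, no linear functional of the noise can be estimated from the sum. This is akin to the closability of Dirichlet forms of log-concave measures \cite{ASZ,Clos}, but the norm here is that of $H$.

\begin{proposition}\label{tangent}
For every $k\in H$ one has $\int\langle A_tk,k\rangle d\nu_t\to0$ as $t\to+\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: $A_t$ converges to a random projection.}
Let $W$ be a cylindrical Brownian motion over $H$, independent of $X$. Realize all the $Y_t$ together as $Y_t=e^t(X+W_{e^{-2t}})$, and let $\mathcal G_t=\sigma(Y_r,\ r\le t)$. In this proof $B_t$ means $B_t(Y_t)$.

We use the covariance equation of stochastic localization \cite{Eldan1}; see \cite[Section 4]{KP} for the description of that process by noisy observations. It states that in finite dimensions $\Gamma_\sigma=\Cov(X_E\mid X_E+W_{1/\sigma,E})$ becomes a martingale after $\int_1^\sigma\Gamma^2_\rho d\rho$ is added. Since $B^E_t=\sigma\Gamma_\sigma$ with $\sigma=e^{2t}$, the process
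$$
B^E_t-2\int_0^tA^E_rB^E_r\,dr
$$
is a martingale for the filtration generated by $Y_{r,E}$, $r\le t$. Test this identity against bounded variables depending on a fixed $E_m$, and pass to the limit along $E_n$ by Lemma \ref{approx}. We get, for $0\le s<t$,
$$
\E[\langle B_tk,k\rangle\mid\mathcal G_s]=\langle B_sk,k\rangle+2\,\E\Bigl[\int_s^t\langle A_rB_rk,k\rangle dr\Bigm|\mathcal G_s\Bigr].
$$
Thus $\langle B_tk,k\rangle$ is a bounded submartingale and $\int_0^\infty\E\langle A_rB_rk,k\rangle dr<\infty$. The $L^1$-limits of these submartingales define a random operator $0\le\Pi\le I$.

The operator $G_t=\E[\Pi\mid\mathcal G_t]-B_t$ lies between $0$ and $I$, so $\E|G_tk|^2\le\E\langle G_tk,k\rangle\to0$. Also $\E[\Pi k\mid\mathcal G_t]\to\Pi k$ in $L^2$. Hence $B_tk\to\Pi k$ in $L^2$, in the norm of $H$. Therefore $\E\langle A_tB_tk,k\rangle$ converges to $\E\langle(\Pi-\Pi^2)k,k\rangle$, and integrability forces this limit to vanish. So $\Pi$ and $N=I-\Pi$ are random orthogonal projections.

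\emph{Step 2: second differences.}
For $w\in E_n$ and $U=U^n_t$ put
$$
\Delta_w(v)=U(v+w)+U(v-w)-2U(v)=\int_{-1}^1(1-|r|)\langle A^n_t(v+rw)w,w\rangle dr .
$$
By Lemma \ref{third}, the derivative of $\langle A^n_tw,w\rangle$ along $w$ is bounded in absolute value by $2\kappa|w|^2\langle A^n_tB^n_tw,w\rangle^{1/2}$. The Gaussian shift formula gives $\E|\psi(Y_{t,E_n}+rw)|\le e^{|w|^2/2}\|\psi(Y_{t,E_n})\|$ for $|r|\le1$ and any function $\psi$. Hence
$$
\E\bigl|\Delta_w-\langle A^n_tw,w\rangle\bigr|\le2\kappa|w|^2e^{|w|^2/2}\bigl(\E\langle A^n_tB^n_tw,w\rangle\bigr)^{1/2},
$$
all functions being evaluated at $Y_{t,E_n}$. By Step 1, for every $w\in\bigcup E_n$,
\begin{equation}\label{seconddiff}
\lim_{t\to\infty}\limsup_{n\to\infty}\E\bigl|\Delta_w(Y_{t,E_n})-|Nw|^2\bigr|=0 .
\end{equation}

\emph{Step 3: $N$ is not random.}
Let $\mathcal W\subset\bigcup E_n$ be finite and $R,K,\delta>0$. For large $n$ consider the subsets of $E_n$
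$$
S_1=\Bigl\{\min_{w\in\mathcal W}\Delta_{2Rw}<4R^2\delta\Bigr\},\qquad S_2=\Bigl\{\min_{w\in\mathcal W}\Delta_{Rw}\le2R^2\delta+2K\Bigr\}.
$$
Take $p\in S_1$ and $q\in E_n$. Put $v=(p+q)/2$ and $\theta=\frac12U(p)+\frac12U(q)-U(v)\ge0$. Convexity gives $U(v\pm Rw)\le\frac12U(p\pm2Rw)+\frac12U(q)$, whence
$$
\Delta_{Rw}(v)\le\tfrac12\Delta_{2Rw}(p)+2\theta .
$$
So either $v\in S_2$ or $\theta>K$. In both cases
$$
(\mathbf 1_{S_2}(v)+e^{-K})e^{-U(v)}\ge e^{-U(p)/2}e^{-U(q)/2}.
$$
The Pr\'ekopa--Leindler inequality yields $\nu_t(S_2)+e^{-K}\ge\nu_t(S_1)^{1/2}$. Pass to the limit using \eqref{seconddiff}, then let $R\to\infty$, and then $K\to\infty$. The result is
$$
\PP\Bigl(\min_{\mathcal W}|Nw|^2\le2\delta\Bigr)\ge\PP\Bigl(\min_{\mathcal W}|Nw|^2<\delta\Bigr)^{1/2}.
$$
Let $\mathcal W$ increase to a dense subset of the ball with center $k$ and radius $\rho>0$. Because $N$ is a projection, $\min_{\mathcal W}|Nw|$ decreases to $(|Nk|-\rho)_+$. Letting $\delta\to0$ we obtain
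$$
\PP(|Nk|\le\rho)\ge\PP(|Nk|\le\rho)^{1/2}.
$$
So this probability is $0$ or $1$, and $|Nk|$ is almost surely constant for every $k$. By polarization and separability $N$ is deterministic.

\emph{Step 4: $N=0$.}
Suppose that $Nk=k$. By the submartingale property $\E\langle B_0k,k\rangle\le\langle\Pi k,k\rangle=0$, so $B_0k=0$. The function $\langle a^n_0,k\rangle=\E[X(P_nk)\mid Y_{0,E_n}]$ has gradient $B^n_0k$. Its variance is at least that of the best linear predictor, which is $|P_nk|^2/2$. The law of $Y_{0,E_n}$ is log-concave with covariance $2I$, so Theorem \ref{KLS} gives
$$
|P_nk|^2/2\le2\kappa^2\|B^n_0k\|^2\to0 .
$$
Thus $k=0$.
\end{proof}

Since simple functions are dense in $L^2(\PP;H)$, the proposition shows that $\mathbf A_t\to0$ strongly. Again we must pass from fixed vectors to the moving vector $u_t$. This time we compare $u_t$ with its own value at an earlier moment.

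\begin{proposition}\label{lcend}
$\|u_t\|\to0$ as $t\to+\infty$.
\end{proposition}

\begin{proof}
We first work in $E_n$ and omit $n$. Let $\DD=\partial_t+\langle a_t,\nabla\rangle$ be the derivative along the flow. Then
$$
\frac{d}{dt}\int\psi\,d\nu_t=\int\DD\psi\,d\nu_t,\qquad \DD\partial_i=\partial_i\DD-\sum_kB_{ik}\partial_k .
$$
The continuity equation reads $\DD U=\Tr B$. Differentiating it twice and using $A=D^2U=I-B$, we get
$$
\DD A=\Delta B-\langle\nabla U,\nabla\rangle B-2AB ,
$$
where $\Delta$ is the Laplacian. Let $p,q$ be smooth time-dependent vector fields which are bounded, together with their spatial derivatives and with $\DD p$, $\DD q$, on bounded time intervals. Integration by parts gives
\begin{multline}\label{energy}
\frac{d}{dt}\int\langle Ap,q\rangle d\nu_t=\int\Bigl(\langle A\DD p,q\rangle+\langle Ap,\DD q\rangle-2\langle ABp,q\rangle\\
-\Theta[q,Dp]-\Theta[p,Dq]\Bigr)d\nu_t .
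\end{multline}

Take $p=\nabla f^n_t$ and $M=Dp=D^2f^n_t$ for $t\ge0$. Since $\DD f^n_t=0$,
$$
\DD p=-Bp,\qquad \DD M=-BM-MB-\partial_pB .
$$
Hence $\DD|p|^2=-2\langle Bp,p\rangle$, and by Lemma \ref{third}
$$
\DD|M|^2=-4|B^{1/2}M|^2-2\Theta[p,M]\le-2|B^{1/2}M|^2+2\kappa^2\langle Bp,p\rangle .
$$
At time $0$ we have $|p|=1$ and $M=0$. So $|p|\le1$ and $|M|\le\kappa$ everywhere, and the nondecreasing function
$$
m_n(t)=\int_0^t\int\bigl(\langle Bp,p\rangle+|B^{1/2}M|^2\bigr)d\nu_r\,dr
$$
is bounded by $(1+\kappa^2)/2$.

Fix $s\ge0$ and for $t\ge s$ put $q_t=p_s\circ\Phi_{t,s}$, so that $q_t(v^n_t)=u^n_s$. Then $|q|\le1$, $\DD q=0$ and $\DD(Dq)=-(Dq)B$. Since $Dq_s=M_s$, it follows that
$$
\int_s^\infty\int|(Dq)B^{1/2}|^2d\nu_r\,dr\le\kappa^2/2 .
$$
Let $\beta^2=\int_s^t\int\langle ABq,q\rangle d\nu_r\,dr$. Formula \eqref{energy} for the pair $(q,q)$ and Lemma \ref{third} give $2\beta^2\le1+2\sqrt2\,\kappa^2\beta$. So $\beta\le C$.

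For the pair $(p,q)$ the integrand in \eqref{energy} is $-3\langle ABp,q\rangle-\Theta[q,M]-\Theta[p,Dq]$. Its absolute value is at most
$$
\bigl(3\langle Bp,p\rangle^{1/2}+2\kappa|B^{1/2}M|\bigr)\langle ABq,q\rangle^{1/2}+2\kappa\langle Bp,p\rangle^{1/2}|(Dq)B^{1/2}| .
$$
Integrating from $s$ to $t$ and using the Cauchy--Schwarz inequality, we obtain
$$
\E\langle A^n_s(v^n_s)u^n_s,u^n_s\rangle\le\E\langle A^n_t(v^n_t)u^n_t,u^n_s\rangle+C\bigl(m_n(t)-m_n(s)\bigr)^{1/2}.
$$

By Helly's theorem a subsequence of $m_n$ converges pointwise to a bounded nondecreasing function $m$. Since $\|u_t\|\le1$, in the limit
$$
\|\mathbf A_s^{1/2}u_s\|^2\le\|\mathbf A_tu_s\|+C\bigl(m(\infty)-m(s)\bigr)^{1/2}.
$$
The first term on the right tends to zero as $t\to\infty$, by Proposition \ref{tangent}. Hence $\|\mathbf A_s^{1/2}u_s\|\to0$ as $s\to\infty$. On the other hand, \eqref{limitode} shows that $\|u_s\|$ is nonincreasing and $\int_0^\infty\|\mathbf B_s^{1/2}u_s\|^2ds\le1/2$. Therefore $\|u_s\|\to0$.
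\end{proof}

\section{Equivariance and ergodic consequences}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{reduction} and Propositions \ref{gaussend} and \ref{lcend}, every $v_0(h)$ belongs to both $L^2(z)$ and $L^2(x)$. So each of the fields $z$ and $x$ generates the $\sigma$-algebra of $\Omega$. The same is true of the sequences $\hat z=(z(h_i))_i$ and $\hat x=(x(h_i))_i$, which have laws $\gamma$ and $\mu$. Hence $\hat x=T(\hat z)$ and $\hat z=S(\hat x)$ almost surely, for some Borel mappings $T,S$. This proves 1). The same argument with $E$ in place of $H$ gives the a.e. invertible mappings $T^E$ with $x^E=T^E(z^E)$.

Let $E_n$ be any exhaustion and $\psi$ a bounded continuous function on some $E_m$. By \eqref{zx},
$$
\|\langle T^{E_n}(Z_{E_n}),h\rangle-\psi(Z_{E_m})\|=\|\langle x^n,h\rangle-\psi(P_mz^n)\|\to\|x(h)-\psi(z_{E_m})\| .
$$
For $h=h_i$ the right side is the distance in $L^2(\gamma)$ from $\psi$ to the $i$-th coordinate $T^{(i)}$ of $T$. Such functions $\psi$ are dense, so
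\begin{equation}\label{conv}
\langle T^{E_n}(Z_{E_n}),h_i\rangle\to T^{(i)}\quad\text{in }L^2(\gamma).
\end{equation}
The inverses are treated by exchanging $x$ and $z$. Taking $E_n=\operatorname{span}(h_1,\dots,h_n)$ gives 3).

Let $g$ be a symmetry. It is linear and continuous, so $(gy)_i=\sum_jg_{ij}y_j$ with finite sums. The operator $Oh=h\circ g$ is an orthogonal transformation of $H$, and
$$
X_E\circ g=O^{-1}X_{OE},\qquad Z_E\circ g=O^{-1}Z_{OE}.
$$
In particular $X_{OE}$ has the same law as $OX_E$. The construction of $T^E$ uses only the law of $X_E$ and the scalar product, so $T^{OE}=OT^EO^{-1}$. Consequently
$$
\langle T^{E_n}(Z_{E_n}),h_i\rangle\circ g=\langle T^{OE_n}(Z_{OE_n}),Oh_i\rangle=\sum_jg_{ij}\langle T^{OE_n}(Z_{OE_n}),h_j\rangle .
$$
The sequence $OE_n$ is again an exhaustion. By \eqref{conv}, $T^{(i)}\circ g=\sum_jg_{ij}T^{(j)}$ $\gamma$-a.e., which is 2).
\end{proof}

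Every isomorphism invariant of Gaussian actions now applies to log-concave measures. Here are some standard ones; for the Gaussian statements see \cite{KerrLi}.

\begin{corollary}\label{ergodic}
Let a countably infinite group $\Gamma$ act by symmetries of a log-concave measure $\mu$ on $\R^\infty$, and let $H$ be the closed span of the centered coordinates in $L^2(\mu)$. The action is isomorphic to the Gaussian action associated with the representation of $\Gamma$ on $H$. In particular:
\begin{itemize}
\item[1)] the representation on $L^2(\mu)$ is the direct sum of the symmetric tensor powers of the representation on $H$;
\item[2)] the action is ergodic if and only if it is weakly mixing, and if and only if $H$ has no nonzero finite-dimensional invariant subspace;
\item[3)] the action is mixing if and only if $\Cov(y_i\circ g,y_j)\to0$ as $g\to\infty$, for all coordinates $y_i,y_j$.
\end{itemize}
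\end{corollary}

Recall that the Bernoulli shift with continuous base is the action of $\Gamma$ on $[0,1]^\Gamma$ with the product of Lebesgue measures. Its equivariant images are called factors of i.i.d.

\begin{corollary}\label{bernoulli}
Let $\Gamma$ be a countably infinite group, and let $\mu$ be a log-concave probability measure on $\R^\Gamma$ which is invariant under left shifts.
\begin{itemize}
\item[1)] If the covariance matrix of $\mu$ is a bounded injective operator on $\ell^2(\Gamma)$, then $\mu$ is isomorphic to the Bernoulli shift with continuous base. This holds, in particular, if the coordinates are non-constant and uncorrelated.
\item[2)] The measure $\mu$ is a factor of i.i.d. if and only if there is $\xi\in\ell^2(\Gamma)$ with $\Cov(y_g,y_{g'})=\langle g\xi,g'\xi\rangle$ for all $g,g'\in\Gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
We may assume that $\mu$ is centered. Let $\zeta$ be the standard Gaussian field over $\ell^2(\Gamma)$, which is a Bernoulli shift with continuous base. If $\xi$ is as in 2), then $(\zeta(g\xi))_{g\in\Gamma}$ is an equivariant function of $\zeta$ with law $\gamma$. Composing with $T$ shows that $\mu$ is a factor of i.i.d.

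In case 1) let $\xi$ be the image of the basis vector at the identity under the square root of the covariance. Its translates span a dense subspace of $\ell^2(\Gamma)$, so the variables $\zeta(g\xi)$ determine $\zeta$. Both maps are then invertible.

Conversely, the representation on the centered $L^2$-functions of a Bernoulli shift embeds in a multiple of the regular representation \cite{KerrLi}. So for a factor of i.i.d. the covariance is a positive definite function in the Fourier algebra of $\Gamma$. Every such function has the form $\langle g\xi,\xi\rangle$ \cite{Eymard}.
\end{proof}

\begin{remark}
Let $\mu$ be exchangeable and uniformly log-concave. Its covariance is bounded on $\ell^2$, so the common covariance of distinct coordinates vanishes and $\gamma$ is a product measure. By the Hewitt--Savage law and Theorem \ref{main}, $\mu$ is ergodic under finite permutations, hence a product by de Finetti's theorem. This recovers the characterization in \cite[Section 3]{KZ2}.
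\end{remark}

\begin{remark}
The heat flow map differs in general from the optimal one, already in finite dimensions \cite{Tanana}. Theorem \ref{main} therefore does not settle the equivariant Monge problem of \cite{KZ1} for a general group.
\end{remark}

\begin{remark}
Log-concavity of the one-dimensional marginals alone is not enough for Theorem \ref{main}. Let $\mu$ be the law of $(\sqrt\tau\,\zeta_i)_{i\ge1}$, where the $\zeta_i$ are independent standard Gaussian variables and $\tau$ is an independent exponential variable with mean $1$. The covariance of $\mu$ is the identity, and every nonzero continuous linear functional has a Laplace distribution, which is log-concave. But $\lim n^{-1}\sum_{i\le n}y_i^2=\tau$ is a non-constant function invariant under finite permutations. So $\mu$ is not an equivariant image of $\gamma$.
\end{remark}

\end{document}
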